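\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Per}{Per}

\begin{document}

\title[Anomalous isoperimetry beyond the line]{Anomalous isoperimetry for log-convex probability measures beyond the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a symmetric, strictly log-convex probability measure on the line, extremal sets are centred intervals or their complements. Under a non-degeneracy assumption, Feo, Posteraro and Roberto proved quadratic stability, with one anomalous volume. We show that none of this extends to the corresponding class of heavy-tailed radial measures on $\R^n$, $n\ge2$. Given $\eps>0$ and a modulus, we construct a completely monotone density such that, for a set of volumes of measure at least $1-\eps$, the unique extremal set is a union of infinitely many separate shells and stability with that modulus fails. All these volumes are limits of anomalous ones. Within the class, $\eps$ cannot be zero, and infinitely many components are compatible with all moments of order less than $n$, but not with a moment of order $n$. For its completely monotone members comparable to $(1+|x|)^{-n-\alpha}$, infinitely many components can occur if and only if $\alpha<1$. A variant gives complete real analytic manifolds of finite volume on which the isoperimetric inequality has no H\"older stability.
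\end{abstract}

\maketitle

\section{Introduction}

Once the extremal sets of an isoperimetric problem are known, one may ask whether a set of nearly minimal perimeter must be close to one of them. Let $\mu$ be a probability measure on $\R^n$ with perimeter $P$ and isoperimetric profile $I(p)=\inf\{P(E):\mu(E)=p\}$. A set is \emph{extremal} if it attains this infimum. The \emph{deficit} and the \emph{asymmetry} of a set $E$ are
\[
\delta(E)=P(E)-I(\mu(E)),\qquad
\lambda(E)=\inf\{\mu(E\triangle F): F\text{ extremal},\ \mu(F)=\mu(E)\}.
\]
Lower bounds for $\delta$ in terms of $\lambda$ were obtained by Cianchi, Fusco, Maggi and Pratelli \cite{CFMP} for the Gaussian measure, and by de Castro \cite{dC} for log-concave measures on the line.

Feo, Posteraro and Roberto \cite{FPR} studied probability measures $f(|x|)\,dx$ on the line with $\log f$ strictly convex. The extremal sets are then centred intervals for $p\ge1/2$ and complements of centred intervals for $p\le1/2$ (see also Bobkov and Houdr\'e \cite{BH}). If $f$ is $C^2$ and $(\log f)''>0$ on $[0,\infty)$, their main estimate gives
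\begin{equation}\label{eq:FPR}
\delta(E)\ge c(p)\big[(1-\lambda(E))^2+|1-2p|\big]\lambda(E)^2,\qquad p=\mu(E).
\end{equation}
They also found that the bracket cannot be removed. Let us call $p\in(0,1)$ \emph{anomalous} if there are sets $E_i$ with
\[
\mu(E_i)\to p,\qquad \delta(E_i)\to0,\qquad \liminf\lambda(E_i)>0 .
\]
For these measures $1/2$ is anomalous, and no other volume is.

\medskip

The same assumptions make sense for $f(|x|)\,dx$ on $\R^n$, and there are reasons to hope for the same conclusions. Convexity of $\log f$ is the condition for all centred spheres to be stable \cite[Theorem 3.10]{RCBM}. Moreover, Chambers \cite{Ch} proved that centred balls are extremal if the density is also smooth at the origin, although this forces the mass to be infinite.

We prove that, for probability measures, all three conclusions fail in every dimension $n\ge2$. Our examples are mixtures of exponentials, so $f$ is even completely monotone. We solve their isoperimetric problem exactly on a Cantor set of volumes: the space splits into concentric shells, and the binary address of the volume tells which shells belong to the extremal set (Theorem \ref{th:iso}). Given $\eps>0$ and a modulus $\omega$, this Cantor set can be given Lebesgue measure at least $1-\eps$, with the following properties (Theorem \ref{th:main}). At all but countably many of its points, the extremal set has infinitely many components and no inequality $\delta\ge c\,\omega(\lambda)$ holds. Each of its gaps contains an anomalous volume.

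We then determine how far such examples can go in the class $\Fn$ of radial probability measures with $f\in C^2$, $(\log f)''>0$ and $f'/f\to0$ (Theorem \ref{th:finite}). First, $\eps$ cannot be zero. Second, a finite moment of order $n$ forces all extremal sets to have finitely many components, whereas moments of all lower orders do not (Corollary \ref{cor:moments}). Third, for completely monotone members of $\Fn$ comparable to the Cauchy density $(1+|x|)^{-n-\alpha}$, infinitely many components can occur exactly when $\alpha<1$. In our examples with such tails, the optimal stability exponent at the volumes in question is $1+1/\alpha$ (Theorem \ref{th:cauchy}).

\medskip

Let us compare this with the closest earlier work. Brock and Chiacchio \cite[Lemma 5.1]{BC} showed that small centred balls are not extremal for a decreasing log-convex density. This already happens on the line, and leaves their complements as candidates. Kolesnikov and Zhdanov \cite{KZ} gave numerical evidence of non-circular extremal sets, bounded by one convex curve, for $e^{-|x|}$ in the plane. Morgan and Pratelli \cite[Proposition 5.8]{MP} constructed an unbounded extremal set for a non-radial density of infinite mass.

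On a closed Riemannian manifold, Chodosh, Engelstein and Spolaor \cite{CES} proved $\delta\ge c\lambda^{2+\gamma}$ at each volume, for some $c>0$ and $\gamma\ge0$, when the metric is real analytic and $2\le n\le7$. They showed that this can fail at a given volume for a smooth metric. They also discuss non-compact manifolds of finite volume, and we owe to that discussion the idea that infinitely many components could be an obstruction. Corollary \ref{cor:riem} shows that their theorem does not extend to that setting, even for almost every volume.

\section{Radial log-convex measures: definitions and first properties}

Throughout, $n\ge2$, sets are identified up to null sets, $B_r$ is the centred ball of radius $r$, and $|E|$ is the Lebesgue measure of $E$. We write $u\asymp v$ if $u/v$ lies between two positive constants.

\begin{definition}
The class $\Fn$ consists of the probability measures $\mu=f(|x|)\,dx$ on $\R^n$ such that $f$ is positive and $C^2$ on $[0,\infty)$, $(\log f)''>0$, and $f'(r)/f(r)\to0$ as $r\to\infty$.
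\end{definition}

For such a measure $f$ is decreasing and $\log f$ is Lipschitz. We say that $f$ is \emph{completely monotone} if it is the Laplace transform of a positive measure on $[0,\infty)$. We also write $f$ for the function $x\mapsto f(|x|)$.

We use the standard theory of sets of finite perimeter \cite{Ma}. For a positive continuous probability density $f$, put
\[
P(E;U)=\int_{\partial^*E\cap U}f\,d\mathcal H^{n-1},\qquad P(E)=P(E;\R^n),
\]
where $\partial^*E$ is the reduced boundary. If $E$ is not of locally finite perimeter, $P(E)=\infty$. The Euclidean perimeter is denoted by $\Per$. A sequence of sets with bounded $P$ has a subsequence converging in $L^1(\mu)$, and $P$ is lower semicontinuous. Hence extremal sets exist, and $I>0$ on $(0,1)$.

Components are understood in the measure-theoretic sense of \cite{ACMM}: a set $E$ has \emph{at least $N$ components} if it can be partitioned into $N$ sets of positive measure whose perimeters add up to $P(E)$.

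We recall the usual way of adjusting the volume. Let $\mu\in\Fn$ and $P(E)<\infty$. Let $Y$ be a smooth vector field with compact support in $\R^n\setminus\{0\}$, and put $\Phi_t=\mathrm{id}+tY$. By the area formula, $\mu(\Phi_tE)$ and $P(\Phi_tE)$ are $C^2$ functions of $t$ near $0$. Their first two derivatives are bounded in terms of $Y$, the $C^2$ norm of $f$ on $\supp Y$, and $\Per(E;\supp Y)$. We call $Y$ \emph{admissible} for $E$ if
\[
\frac{d}{dt}\Big|_{t=0}\mu(\Phi_tE)=\int_E\dive(fY)\,dx\ne0 .
\]
Its \emph{multiplier} $\ell$ is then $\frac{d}{dt}\big|_{t=0}P(\Phi_tE)$ divided by this number. There are admissible fields supported in any neighbourhood of any point of $\partial^*E\setminus\{0\}$.

\begin{lemma}\label{lem:fix}
Let $\mu\in\Fn$ and let $Y$ be admissible for $E$. For $|s|\le s_0$ there is $t=t(s)$ with
\begin{equation}\label{eq:fix}
\mu(\Phi_tE)=\mu(E)+s,\qquad P(\Phi_tE)\le P(E)+\ell s+Cs^2 .
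\end{equation}
Here $1/s_0$, $|\ell|$ and $C$ are bounded in terms of the quantities listed above and a lower bound for $|\int_E\dive(fY)|$. If $E$ is extremal, $F$ agrees with $E$ near $\supp Y$, and $s=\mu(F)-\mu(E)$ satisfies $|s|\le s_0$, then
\begin{equation}\label{eq:almost}
P(F)\ge P(E)+\ell s-Cs^2 .
\end{equation}
\end{lemma}

\begin{proof}
To get \eqref{eq:fix}, invert $t\mapsto\mu(\Phi_tE)$ and use Taylor's formula. To get \eqref{eq:almost}, compare $E$ with $\Phi_{t(-s)}F$.
\end{proof}

\begin{lemma}\label{lem:lip}
For $\mu\in\Fn$, the profile $I$ is locally Lipschitz on $(0,1)$.
\end{lemma}

\begin{proof}
Otherwise there are $p_i,p_i'\to p\in(0,1)$ with $I(p_i')-I(p_i)>i|p_i'-p_i|$. Extremal sets $E_i$ of measure $p_i$ have bounded perimeter, by comparison with balls. A subsequence therefore converges to a set $E$ of measure $p$. A field admissible for $E$ is admissible for $E_i$ when $i$ is large, with uniform constants. Then \eqref{eq:fix} gives $I(p_i')-I(p_i)\le C|p_i'-p_i|$, a contradiction.
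\end{proof}

\section{Isoperimetric inequality}\label{sec:iso}

On the line, the perimeter of a centred interval decreases with its length. When $n\ge2$, the factor $r^{n-1}$ allows $P(B_r)$ to have deep local minima although $f$ is log-convex. We build measures with infinitely many such minima, and show that the corresponding spheres bound extremal sets. In this section and the next, $c$ and $C$ denote positive constants depending only on $n$, unless stated otherwise.

\subsection{A family of mixtures}

Take scales $1=L_0<L_1<\cdots$ and positive masses $(m_k)_{k\ge1}$ of sum $1$. Put $a_k=L_k/L_{k-1}$ and assume that
\begin{equation}\label{eq:standing}
a:=a_1\le a_2\le\cdots,\qquad a_k^{-n}\le\frac{m_k}{m_{k-1}}\le\frac12\quad(k\ge2).
\end{equation}
We always assume that $a$ exceeds a sufficiently large constant depending only on $n$. For $\beta\in\{1,2\}$, define the probability measure $\mu=f(|x|)\,dx$ by
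\begin{equation}\label{eq:f}
f=\frac1Z\sum_{k\ge1}w_k,\qquad w_k(r)=m_kL_k^{-n}e^{-(r/L_k)^\beta},\qquad Z=\int_{\R^n}e^{-|x|^\beta}dx .
\end{equation}
When $\beta=1$, $f$ is completely monotone and $\mu\in\Fn$. Indeed, $(\log f)''>0$ by the Cauchy--Schwarz inequality, and $f\ge w_k/Z$ shows that $\lim f'/f\in[-1/L_k,0]$ for every $k$. The case $\beta=2$ serves only for Corollary \ref{cor:riem}.

The perimeter of $B_r$, which is also the density of $|x|$ under $\mu$, is
\[
g(r)=n|B_1|r^{n-1}f(r)=\sum_k\frac{m_k}{L_k}\gamma\Big(\frac r{L_k}\Big),\qquad
\gamma(s)=\frac{n|B_1|}{Z}s^{n-1}e^{-s^\beta}.
\]
We call $[b_k,b_k']=[L_k/4,\,8nL_k]$ the $k$-th \emph{core}, and $[b_k',b_{k+1}]$ the $k$-th \emph{neck}. Let $H=1/L_k$ on the $k$-th core, and $H=|g'|/g$ outside the cores. Finally, set
\[
\theta_k=\frac{3n\log a_k}{a_k},\qquad t_k=\sum_{i>k}m_i,\qquad S_j=\sum_{k=1}^j\theta_{k+1}^n\,m_{k+1}L_k .
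\]
The numbers $\theta_k$ are small and non-increasing.

\begin{lemma}\label{lem:shape}
The measure \eqref{eq:f} has the following properties.
\begin{enumerate}[(i)]
\item On the $k$-th core, $f\asymp m_kL_k^{-n}$ and $g\asymp m_k/L_k$. Moreover $-f'(b_k)/f(b_k)\le2/L_k$.
\item The function $g$ increases on $[0,b_1]$. The $k$-th neck contains a point $r_k$ such that $g$ decreases on $[b_k',r_k]$ and increases on $[r_k,b_{k+1}]$.
\item The numbers $g_k=g(r_k)$ and $T_k=\mu(|x|>r_k)$ satisfy
\[
g_k\le C\theta_{k+1}^{n-1}\frac{m_{k+1}}{L_{k+1}},\qquad |T_k-t_k|\le r_kg_k\le C\theta_{k+1}^nm_{k+1}.
\]
\item If $0<\Lambda\le1/(4L_j)$, then $\mu\big(|x|<r_j,\ H(|x|)<\Lambda\big)\le C\Lambda S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X_i=\beta(r/L_i)^\beta$. Let $h(r)$ and $V(r)$ be the mean and variance of the numbers $X_i$ under the probabilities $w_i/\sum_lw_l$. Differentiation gives
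\begin{equation}\label{eq:h}
h=-\frac{rf'}f,\qquad \frac{rg'}g=n-1-h,\qquad rh'=\beta h-V .
\end{equation}

\emph{Step 1: the cores.} Let $i<k$ and $A=L_k/L_i\ge a^{k-i}$. For $r\ge b_k$, \eqref{eq:standing} gives $w_i/w_k\le A^{2n}e^{-(A-1)/16}\le A^{-3}$, while $1\le X_i/X_k\le A^2$. Hence
\begin{equation}\label{eq:dom}
\sum_{i<k}w_i\le\sum_{i<k}\frac{X_i}{X_k}w_i\le\frac2aw_k,\qquad
\sum_{i>k}w_i\le2m_{k+1}L_{k+1}^{-n}\qquad(r\ge b_k).
\end{equation}
On the $k$-th core it follows that $\sum_iw_i=(1+O(1/a))w_k$ and $h=(1+O(1/a))X_k$. In particular $h(b_k)<1/2$ and $h(b_k')>X_k(b_k')/2$. This proves (i).

\emph{Step 2: the necks.} On $[0,b_1]$ we have $h\le1/4$, so $g$ increases. On the $k$-th neck, $X_i\le1/4$ for $i>k$, and $X_i\ge X_k\ge r/L_k\ge8n$ for $i\le k$. Averaging the inequality $(X_i-\frac14)(X_i-X_k)\ge0$ gives $V\ge(h-\frac14)(X_k-h)$. Since $X_k\ge16$, we deduce that
\begin{equation}\label{eq:hprime}
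rh'\le-\frac{hX_k}8\qquad\text{wherever}\quad\frac12\le h\le\frac{X_k}2 .
\end{equation}
Thus $h-X_k/2$ and $h-1/2$ have negative derivative at each of their zeros in the neck. By Step 1 each has exactly one zero there, say $\rho$ and $\rho'$ respectively. We have $h>X_k/2$ before $\rho$ and $h<1/2$ after $\rho'$, and \eqref{eq:hprime} holds on $W=[\rho,\rho']$. So $h=n-1$ at exactly one point $r_k$ of the neck, which lies in $W$. This proves (ii).

\emph{Step 3: the minima.} Let $s=3n\log a_{k+1}$ and $\bar r=sL_k=\theta_{k+1}L_{k+1}$. This point lies in the $k$-th neck, and there
\[
X_kw_k\le2se^{-s}m_kL_k^{-n}\le2s\,a_{k+1}^{-n}\,m_{k+1}L_{k+1}^{-n},\qquad w_{k+1}\ge e^{-1/4}m_{k+1}L_{k+1}^{-n}.
\]
By \eqref{eq:dom}, $h(\bar r)\le\frac14+2X_kw_k/w_{k+1}<\frac12$ and $f(\bar r)\le Cm_{k+1}L_{k+1}^{-n}$. Hence $r_k\le\bar r$ and $g_k\le g(\bar r)$, which gives the bounds on $g_k$ and $r_kg_k$.

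Next, $\int_0^y\gamma\le y\gamma(y)$ for $y\le1/4$, where $\gamma$ increases. Also $\int_y^\infty\gamma\le y\gamma(y)$ for $y\ge8n$, where $-\gamma'\ge\frac34\gamma$. Therefore
\[
|T_k-t_k|\le\sum_{i\le k}m_i\int_{r_k/L_i}^\infty\gamma+\sum_{i>k}m_i\int_0^{r_k/L_i}\gamma\le r_kg_k .
\]

\emph{Step 4: where $H$ is small.} By \eqref{eq:hprime},
\[
\int_W\frac hr\,dr\le\frac8{X_k(\rho)}\int_W(-h')\,dr\le4 .
\]
Consequently $f(\rho)\le e^4f(\rho')$ and, as $h\ge1/2$ on $W$, $\rho'\le e^8\rho$. So $r\asymp r_k$ and $g\asymp g_k$ on $W$. Inequality \eqref{eq:hprime} also gives $h'\le-1/(16L_k)$ on $W$, whence $H\ge c|r-r_k|/(L_kr_k)$ there. It follows that
\[
\int_{W\cap\{H<\Lambda\}}g\le C\Lambda L_kr_kg_k .
\]
On $(b_k',\rho)$ we have $H\ge X_k/(4r)\ge1/(4L_k)$. On $(\rho',b_{k+1})$ we have $H\ge1/(2r)\ge2/L_{k+1}$, and likewise $H\ge2/L_1$ on $(0,b_1)$. So, for $\Lambda\le1/(4L_j)$, the set $\{r<r_j:H(r)<\Lambda\}$ is covered by the intervals $W$ of the first $j$ necks. Summing and using (iii) proves (iv).
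\end{proof}

\subsection{Reduction to unions of shells}

Put $r_0=g_0=0$ and $T_0=1$. The $k$-th \emph{shell} is $A_k=\{r_{k-1}<|x|\le r_k\}$. Its measure is $M_k=T_{k-1}-T_k$. For a sequence $\sigma=(\sigma_k)_{k\ge1}$ of zeros and ones, let
\[
E_\sigma=\bigcup_{\sigma_k=1}A_k,\qquad p_\sigma=\mu(E_\sigma)=\sum_k\sigma_kM_k .
\]
Then $P(E_\sigma)=\sum_{k\ge1}g_k|\sigma_k-\sigma_{k+1}|$.

The next proposition replaces any set by a union of shells, with a quantified gain of perimeter but without preserving the measure. Outside the cores we keep only the radial part of the perimeter, a device also used by Howe \cite{Ho}.

\begin{proposition}\label{prop:round}
There is $\kappa=\kappa(n)\in(0,1)$ such that every set $E$ with $P(E)<\infty$ has a sequence $\sigma$, called its \emph{code}, for which
\begin{equation}\label{eq:round}
P(E)\ge P(E_\sigma)+\kappa\int_{E\triangle E_\sigma}H(|x|)\,d\mu .
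\end{equation}
\end{proposition}

\begin{proof}
Let $u(r)\in[0,1]$ be the proportion of $\partial B_r$ occupied by $E$. For a Borel set $J\subset(0,\infty)$, put $\pi(J)=P(E;\{|x|\in J\})$. Given $\zeta\in C_c^1(0,\infty)$, the divergence theorem for the field $\zeta(|x|)\,x/(n|B_1||x|^n)$ gives $|\int u\zeta'\,dr|\le\int|\zeta|g^{-1}d\pi$. Thus $u$ has locally bounded variation and
\begin{equation}\label{eq:radial}
g\,|Du|\le\pi .
\end{equation}
We take $u$ right-continuous.

Let $\sigma_k=1$ if $E$ fills more than half of the annulus $\{b_k<|x|<b_k'\}$ in Lebesgue measure, and $\sigma_k=0$ otherwise. Fix $k$ and put $v=|u-\sigma_k|$, which equals $u$ or $1-u$. The annulus is a dilate of a fixed smooth domain, which is connected because $n\ge2$. By the relative isoperimetric inequality in that domain and Lemma \ref{lem:shape}(i),
\[
\pi((b_k,b_k'])\ge c\frac{m_k}{L_k^2}\int_{b_k}^{b_k'}v\,dr .
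\]
This bounds the mean of $v$ on the core, and \eqref{eq:radial} bounds its oscillation. Together they give
\begin{equation}\label{eq:core}
\pi((b_k,b_k'])\ge c\frac{m_k}{L_k}\bar v,\qquad \bar v:=\sup_{[b_k,b_k']}v .
\end{equation}

On $[b_k',r_k]$ the function $\psi=g_k+\kappa(g-g_k)$ decreases and satisfies $0\le\psi\le g$. By \eqref{eq:radial} and integration by parts,
\[
\pi((b_k',r_k])\ge\int_{(b_k',r_k]}\psi\,dv\ge g_kv(r_k)-\big(g_k+\kappa g(b_k')\big)\bar v+\kappa\int_{b_k'}^{r_k}v|g'|\,dr .
\]
Integrating $g_{k-1}+\kappa(g-g_{k-1})$ against $-dv$ gives in the same way
\[
\pi((r_{k-1},b_k])\ge g_{k-1}v(r_{k-1})-\big(g_{k-1}+\kappa g(b_k)\big)\bar v+\kappa\int_{r_{k-1}}^{b_k}v|g'|\,dr .
\]
For $k=1$, one lets the lower endpoint decrease to $0$ and omits the first term.

By Lemma \ref{lem:shape}, the two subtracted terms and the quantity $\kappa\int_{b_k}^{b_k'}vHg\,dr$ add up to at most $C(\theta_1+\kappa)\bar v\,m_k/L_k$. If $\kappa$ is small and $a$ is large, this is at most the right-hand side of \eqref{eq:core}. Adding the three estimates, we obtain
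\[
\pi((r_{k-1},r_k])\ge g_{k-1}|u(r_{k-1})-\sigma_k|+g_k|u(r_k)-\sigma_k|+\kappa\int_{r_{k-1}}^{r_k}|u-\sigma_k|Hg\,dr .
\]
The last integral equals $\int_{(E\triangle E_\sigma)\cap A_k}H\,d\mu$. We conclude by summing over $k$ and using $|u(r_k)-\sigma_k|+|u(r_k)-\sigma_{k+1}|\ge|\sigma_k-\sigma_{k+1}|$.
\end{proof}

\subsection{Extremal sets for a Cantor set of volumes}

To restore the volume constraint, we ask each mass $m_j$ to exceed the sum of the following ones by a sufficient margin. Put $\tau_j=m_j-t_j$. We assume that there are numbers $\Lambda_j\in(0,1/(4L_j)]$ with
\begin{equation}\label{eq:sep}
\Lambda_jS_j+\frac{\theta_j^{n-1}m_j}{\Lambda_jL_j}\le c_0\tau_j\qquad(j\ge1),
\end{equation}
where $c_0=c_0(n)>0$ is sufficiently small.

Set $\Delta_j=M_j-T_j=T_{j-1}-2T_j$. Since $\tau_j=t_{j-1}-2t_j$, Lemma \ref{lem:shape}(iii) and \eqref{eq:sep} give $|\Delta_j-\tau_j|\le C\theta_j^nm_j\le Cc_0\tau_j$. Hence
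\begin{equation}\label{eq:gap}
0<\tau_j/2\le\Delta_j\le2\tau_j .
\end{equation}
Consider the intervals
\[
Q_j(\sigma)=\Big[\sum_{k\le j}\sigma_kM_k,\ \sum_{k\le j}\sigma_kM_k+T_j\Big].
\]
One passes from an interval of generation $j-1$ to its two subintervals of generation $j$ by removing a central open gap of length $\Delta_j$. Thus $\sigma\mapsto p_\sigma$ is a bijection onto a Cantor set $K\subset[0,1]$, of Lebesgue measure $\lim2^jT_j$.

We write $K^*$ for $K$ without $0$, $1$ and the endpoints of its gaps. Its points correspond to the sequences which are not eventually constant, so $K\setminus K^*$ is countable.

\begin{lemma}\label{lem:compare}
Assume \eqref{eq:sep}. Let $E$ have finite perimeter and code $\sigma'$, and put $d_j=\mu((E\triangle E_{\sigma'})\cap B_{r_j})$. If $\sigma_k=\sigma_k'$ for all $k<j$, then
\begin{equation}\label{eq:compare}
P(E)\ge P(E_\sigma)+\kappa\Lambda_j\big(d_j-\tfrac12\Delta_j\big).
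\end{equation}
If in addition $\sigma_j\ne\sigma_j'$ and $\mu(E)\in Q_j(\sigma)$, then $d_j\ge\Delta_j$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:round} and Lemma \ref{lem:shape}(iv) give $P(E)\ge P(E_{\sigma'})+\kappa\Lambda_j(d_j-C\Lambda_jS_j)$. By Lemma \ref{lem:shape}(iii),
\[
P(E_\sigma)-P(E_{\sigma'})\le\sum_{k\ge j-1}g_k\le C\theta_j^{n-1}m_j/L_j .
\]
For small $c_0$, \eqref{eq:sep} and \eqref{eq:gap} show that each of the two error terms is at most $\kappa\Lambda_j\Delta_j/4$. This proves \eqref{eq:compare}. For the last assertion, $\mu(E)$ is within $d_j$ of $Q_j(\sigma')$, and this interval is at distance $\Delta_j$ from $Q_j(\sigma)$.
\end{proof}

\begin{theorem}\label{th:iso}
Let $\mu$ be given by \eqref{eq:f}. Assume \eqref{eq:standing} with $a$ large, and \eqref{eq:sep}. If $\mu(E)=p_\sigma$ and $\mu(E\triangle E_\sigma)\ge T_{j-1}$, then
\begin{equation}\label{eq:iso}
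P(E)\ge P(E_\sigma)+\frac\kappa2\min_{i\le j}\Lambda_i\Delta_i .
\end{equation}
In particular $E_\sigma$ is the only extremal set of measure $p_\sigma$. For $p_\sigma\in K^*$, this set and its complement both have infinitely many components.
\end{theorem}

\begin{proof}
We may assume $P(E)<\infty$. Let $\sigma'$ be the code of $E$. If $\sigma'$ first differs from $\sigma$ at an index $i\le j$, apply both parts of Lemma \ref{lem:compare} at that index. Otherwise $E_{\sigma'}$ and $E_\sigma$ agree in $B_{r_j}$, so that $d_j\ge T_{j-1}-T_j\ge\Delta_j$, and \eqref{eq:compare} gives \eqref{eq:iso}. Uniqueness follows because $T_j\to0$. The components of $E_\sigma$ and of its complement correspond to the maximal blocks of ones and of zeros in $\sigma$.
\end{proof}

\subsection{An example with finite moments}

\begin{corollary}\label{cor:moments}
There is $\mu\in\Fn$, with completely monotone density and with $\int|x|^qd\mu<\infty$ for all $0<q<n$, such that for uncountably many volumes the extremal set is unique and has infinitely many components.
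\end{corollary}

\begin{proof}
Take $\beta=1$ and $L_k=\xi^{(k+1)!}$ for $k\ge1$, with $\xi$ large. Put $m_k=\theta_k^n$ for $k\ge2$, and $m_1=1-\sum_{k\ge2}m_k$. We have $a_{k+1}\ge a_k^2$ and $a_k\ge L_k^{2/3}$. For large $\xi$ it follows that $m_{k+1}\le m_k/3$ and $\theta_k^n\le\theta_k^2\le L_k^{-7/6}$. Also $m_k\ge a_k^{-n}$. So \eqref{eq:standing} holds and $\tau_j\ge m_j/2$.

Choose $\Lambda_j=\theta_j^n$, which is at most $\min(m_j,1/(4L_j))$. Since $\theta_jL_j\ge\log a$, the left-hand side of \eqref{eq:sep} is at most
\[
m_j\Big(\sum_{k\ge1}L_k^{-1/6}+\frac1{\log a}\Big).
\]
Hence Theorem \ref{th:iso} applies when $\xi$ is large. Finally, $\int|x|^qd\mu$ is a constant multiple of $\sum m_kL_k^q$. For $k\ge2$ we have $m_kL_k^q=(3n\log a_k)^nL_k^{\,q-nk/(k+1)}$, which is summable when $q<n$.
\end{proof}

\section{Quantitative isoperimetric inequality}

\subsection{Almost extremal sets}

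Exchanging mass between two distant shells costs very little perimeter.

\begin{lemma}\label{lem:swap}
Under the assumptions of Theorem \ref{th:iso}, there is $c_1=c_1(n)>0$ with the following property. Whenever $\sigma_j\ne\sigma_{j+1}$, there is a radial set $F_j$ with
\[
\mu(F_j)=p_\sigma,\qquad\lambda(F_j)=c_1m_{j+1},\qquad\delta(F_j)\le Cm_j/L_j .
\]
If $p_\sigma\in K^*$, this happens for infinitely many $j$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:shape}(i), $\mu(b_k<|x|<b_k')\ge cm_k$. We can therefore choose centred annuli $D$ and $D'$, each of measure $c_1m_{j+1}/2$, with radii in the $j$-th and in the $(j+1)$-th core. One of them lies in $E_\sigma$ and the other in its complement. So $F_j=E_\sigma\triangle(D\cup D')$ has measure $p_\sigma$. Its boundary has four additional spheres, each of perimeter at most $Cm_j/L_j$. Its asymmetry is $\mu(D\cup D')$ by the uniqueness in Theorem \ref{th:iso}.
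\end{proof}

\subsection{The optimal exponent for tails of Cauchy type}

In the self-similar case our upper and lower bounds match, and every real exponent greater than $2$ occurs.

\begin{theorem}\label{th:cauchy}
Let $n\ge2$ and $0<\alpha<1$. There are $\mu\in\Fn$, with completely monotone density $f(r)\asymp(1+r)^{-n-\alpha}$, and a Cantor set $K\subset[0,1]$ such that, for every $p\in K^*$:
\begin{enumerate}[(i)]
\item the extremal set of measure $p$ is unique and has infinitely many components;
\item every set $E$ of measure $p$ satisfies $\delta(E)\ge c(n,\alpha)\,\lambda(E)^{1+1/\alpha}$, with $c(n,\alpha)>0$;
\item there are sets $F_i$ of measure $p$ with $0<\lambda(F_i)\to0$ and $\delta(F_i)\le C(n,\alpha)\,\lambda(F_i)^{1+1/\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\beta=1$, $L_k=a^k$ and $m_k=(a^\alpha-1)a^{-\alpha k}$, where $a$ is so large that $a^\alpha\ge3$ and $a^{1-\alpha}\ge2$. Then \eqref{eq:standing} holds, $\tau_j\ge m_j/2$, and all the $\theta_k$ have a common value $\theta$. The numbers $m_kL_k$ grow at least by a factor $2$ at each step; this is where $\alpha<1$ is used. So $S_j\le2\theta^nm_jL_j$. With $\Lambda_j=1/(4L_j)$, the left-hand side of \eqref{eq:sep} is at most $5\theta m_j$. Thus Theorem \ref{th:iso} applies for a large $a=a(n,\alpha)$ and gives (i). In the rest of this proof, constants may depend on $\alpha$.

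The function $r^{n+\alpha}f(r)$ is a multiple of $\sum_{k\ge1}(r/a^k)^{n+\alpha}e^{-r/a^k}$. This sum is at most the sum over $k\in\mathbb Z$, which is a continuous periodic function of $\log r$. For $r\ge1$ it contains a term with $r/a^k\in[1/a,1]$. Hence $f\asymp(1+r)^{-n-\alpha}$.

Let $\mu(E)=p$ and $\lambda(E)>0$. Take the least $j\ge1$ with $T_{j-1}\le\lambda(E)$. Since $T_k\asymp a^{-\alpha k}$, we have $\lambda(E)\le Ca^{-\alpha j}$. On the other hand \eqref{eq:iso} gives $\delta(E)\ge ca^{-(1+\alpha)j}$. This proves (ii), and (iii) follows from Lemma \ref{lem:swap}.
\end{proof}

\subsection{Loss of stability and anomalous volumes}

We now let the scales grow faster. This gives our main example.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $\eps>0$, and let $\omega:(0,1]\to(0,\infty)$ be any function. There are $\mu\in\Fn$, with completely monotone density, and a Cantor set $K\subset[0,1]$ of Lebesgue measure at least $1-\eps$ such that:
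\begin{enumerate}[(i)]
\item for every $p\in K^*$, the extremal set of measure $p$ is unique, radial, and has infinitely many components;
\item for every $p\in K^*$, there are radial sets $F_i$ of measure $p$ with
\[
0<\lambda(F_i)\to0\qquad\text{and}\qquad\frac{\delta(F_i)}{\omega(\lambda(F_i))}\to0;
\]
\item every gap of $K$ contains an anomalous volume.
\end{enumerate}
\end{theorem}

\begin{remark}
(a) With $\omega(t)=e^{-1/t}$, one measure violates \eqref{eq:FPR} with every exponent in place of $2$, at every $p\in K^*$, however the constant depends on $p$.

(b) By (iii), the closure of the set of anomalous volumes contains $K$, so it has measure at least $1-\eps$. On the line this set is $\{1/2\}$.

(c) We do not identify the extremal sets for volumes in the gaps. To prove (iii) it is enough to know that they almost fill, or almost avoid, a certain shell.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
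We may assume that $\eps$ is small in terms of $n$.

\emph{Step 1: the measure.} Take $\beta=1$ and
\[
m_k=(1-\eps)2^{-k}+3\eps4^{-k},\quad\text{so that}\quad t_k=(1-\eps)2^{-k}+\eps4^{-k},\quad\tau_k=2\eps4^{-k}.
\]
The ratios $m_k/m_{k-1}$ lie in $[1/4,1/2]$. Choose $a_1\le a_2\le\cdots$ successively, so large that $a_1>16/\kappa$ and
\[
\theta_j\le\frac{c_0\tau_j}5,\qquad\frac1{L_j}\le\frac{\omega(c_1m_{j+1})}j .
\]
We have $S_j\le\theta_jL_j+2L_{j-1}\le2\theta_jL_j$. With $\Lambda_j=1/(4L_j)$, the left-hand side of \eqref{eq:sep} is therefore at most $5\theta_j$, and \eqref{eq:sep} holds. Theorem \ref{th:iso} gives (i), and Lemma \ref{lem:swap} gives (ii). By Lemma \ref{lem:shape}(iii), the measure of $K$ is $\lim2^jT_j=\lim2^jt_j=1-\eps$.

\emph{Step 2: the profile on a gap.} Let $(p_-,p_+)$ be a gap of generation $j$. Its endpoints have addresses of the form
\[
\sigma^-=(\sigma_1,\dots,\sigma_{j-1},0,1,1,\dots),\qquad\sigma^+=(\sigma_1,\dots,\sigma_{j-1},1,0,0,\dots).
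\]
By \eqref{eq:gap} and Lemma \ref{lem:shape}(i),
\begin{equation}\label{eq:thin}
p_+-p_-=\Delta_j\le C\eps\,\mu(b_j<|x|<b_j')\le C\eps M_j .
\end{equation}
So for each $p\in[p_-,p_+]$ there is $r\in[b_j,r_j]$ such that $E_{\sigma^-}\cup\{r<|x|\le r_j\}$ has measure $p$. Its perimeter is $P(E_{\sigma^-})+g(r)-g_j$. By log-convexity and Lemma \ref{lem:shape}(i), we have $-g'/g\le-f'/f\le2/L_j$ on $[b_j,\infty)$. Hence $g(r)-g_j\le2\Delta_j/L_j$, and
\begin{equation}\label{eq:upper}
I(p)\le P(E_{\sigma^-})+8\Lambda_j\Delta_j\qquad(p_-\le p\le p_+).
\end{equation}

\emph{Step 3: two types of extremal sets.} Let $E$ be extremal, of measure $p\in[p_-,p_+]$. Suppose that its code first differs from $\sigma^-$ at an index $i<j$. Since $p\in Q_i(\sigma^-)$, Lemma \ref{lem:compare} and \eqref{eq:upper} give $\kappa\Lambda_i\Delta_i\le16\Lambda_j\Delta_j$. This is impossible, because $\Lambda_i\ge a\Lambda_j$ and, by \eqref{eq:gap}, $\Delta_i\ge\Delta_j$.

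So \eqref{eq:compare} applies at the index $j$. With \eqref{eq:upper} and \eqref{eq:thin}, it yields $d_j\le(\frac12+\frac8\kappa)\Delta_j\le M_j/4$ for small $\eps$. Thus either $\mu(E\cap A_j)\le M_j/4$, and we say that $E$ has type $0$, or $\mu(E\cap A_j)\ge3M_j/4$, and we say that it has type $1$.

\emph{Step 4: the change of type.} By compactness and Lemma \ref{lem:lip}, the volumes in $[p_-,p_+]$ which have an extremal set of a given type form a closed set. By Theorem \ref{th:iso}, only type $0$ occurs at $p_-$, and only type $1$ at $p_+$. Hence the least volume $p^*$ at which type $1$ occurs lies in $(p_-,p_+)$.

Take an extremal set of type $1$ and measure $p^*$. Remove from it a ball of radius $1/i$ centred at one of its density points, and call the result $E_i$. Then $\mu(E_i)<p^*$, $\mu(E_i)\to p^*$ and $\limsup P(E_i)\le I(p^*)$. So $\delta(E_i)\to0$ by Lemma \ref{lem:lip}. For large $i$ all extremal sets of measure $\mu(E_i)$ have type $0$, whence $\liminf\lambda(E_i)\ge M_j/2$. Thus $p^*$ is anomalous.
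\end{proof}

\subsection{A Riemannian form}

\begin{corollary}\label{cor:riem}
Let $n$, $\eps$ and $\omega$ be as in Theorem \ref{th:main}. There are a complete real analytic Riemannian metric on $\R^n$, of total volume $1$, and a Cantor set $K$ of measure at least $1-\eps$, such that assertions (i) and (ii) of that theorem hold for the Riemannian volume and perimeter.
\end{corollary}

\begin{proof}
Step 1 of the previous proof uses only Section \ref{sec:iso} and Lemma \ref{lem:swap}. It therefore gives (i) and (ii) for the measure \eqref{eq:f} with $\beta=2$ as well. In that case $f$ is an entire function of $r^2$. So $\phi=(f/f(0))^{1/(n-1)}$ is a real analytic function of $|x|^2$, with $0<\phi\le1$ and $\phi(0)=1$. The metric
\[
f(0)^{2/n}\big(dr^2+r^2\phi^2g_{S^{n-1}}\big)=f(0)^{2/n}\Big(\phi^2|dx|^2+\frac{1-\phi^2}{|x|^2}(x\cdot dx)^2\Big)
\]
is complete and real analytic on $\R^n$, and its volume measure is $\mu$. Split the Euclidean unit normal of $E$ into its radial part $\nu_r$ and its tangential part $\nu_t$. The Riemannian perimeter of $E$ is
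\[
f(0)^{-1/n}\int_{\partial^*E}\sqrt{|\nu_r|^2+\phi^{-2}|\nu_t|^2}\;f\,d\mathcal H^{n-1}\ge f(0)^{-1/n}P(E),
\]
with equality for radial sets. Since the sets in (i) and (ii) are radial, both assertions carry over.
\end{proof}

\section{Optimality of the examples}

In this section we show that infinitely many components cannot occur for almost every volume, and that the ranges $q<n$ in Corollary \ref{cor:moments} and $\alpha<1$ in Theorem \ref{th:cauchy} cannot be enlarged. Constants may now depend on $\mu$ and on the extremal set under consideration.

\begin{theorem}\label{th:finite}
Let $n\ge2$ and $\mu\in\Fn$.
\begin{enumerate}[(i)]
\item For a set of volumes of positive Lebesgue measure, every extremal set has bounded reduced boundary and finitely many components.
\item Every extremal set has finitely many components in each of the following cases:
\begin{enumerate}[(a)]
\item $\int|x|^nd\mu<\infty$;
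\item $f\asymp(1+r)^{-n-\alpha}$ for some $\alpha>1$;
\item $f\asymp(1+r)^{-n-1}$ and $f$ is completely monotone.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
The classical argument deletes a small component and restores the volume elsewhere; see \cite[Proposition 5.1]{MP} and \cite[Proposition 3.9]{MN}. The latter assumes $I(s)/s\to\infty$ as $s\to0$, which never holds in $\Fn$. Here we show that an unbounded boundary forces all multipliers to vanish. Restoring the volume then has quadratic cost, so $I(s)/s^2\to\infty$ is enough.
\end{remark}

Call $G\subset E$ a \emph{piece} of $E$ if $\mu(G)>0$ and $P(E)=P(G)+P(E\setminus G)$. By subadditivity of the perimeter, the members of a partition used to count components are pieces. So $E$ has finitely many components if the measures of its pieces are bounded below. We use the following three lemmas, whose proofs are postponed to the end of the section.

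\begin{lemma}\label{lem:density}
Let $\mu\in\Fn$ and let $E$ be extremal, with $0<\mu(E)<1$. There is $c>0$ such that $\mu(G\cap B(x,1))\ge cf(x)$ for every piece $G$ of $E$ and every $x$ in the support of $\mathbf 1_G\,dx$. In particular, given $R$, all pieces of sufficiently small measure are disjoint from $B_R$.
\end{lemma}

\begin{lemma}\label{lem:profile}
In cases (a) and (b), $I(s)/s^2\to\infty$ as $s\to0$. In case (c), $\liminf_{s\to0}I(s)/s^2>0$.
\end{lemma}

\begin{lemma}\label{lem:many}
In case (c), let $E$ be an extremal set with unbounded reduced boundary, all of whose multipliers vanish. Then $E$ has infinitely many admissible fields with disjoint supports for which \eqref{eq:fix} holds with one and the same constant $C$. The number $s_0$ may depend on the field.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Let $E$ be extremal, with $0<\mu(E)<1$. Its complement is extremal too, with opposite multipliers.

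\emph{Step 1: if some multiplier $\ell$ is non-zero, then $\partial^*E$ is bounded.} Passing to the complement, we may assume $\ell>0$. Put $v(r)=\mu(E^c\setminus B_r)$. For almost every $r$ we have $P(E\cup B_r^c)\le P(E)-v'(r)$. For large $r$, \eqref{eq:almost} then gives $-v'\ge\ell v-Cv^2\ge\ell v/2$. So $v(r)\le Ce^{-\ell r/2}$. Apply Lemma \ref{lem:density} to $E^c$, which is a piece of itself. At every point $x$ of its support with $|x|>1$, we get $cf(x)\le v(|x|-1)\le Ce^{-\ell|x|/2}$. Since $f'/f\to0$, this support is bounded.

\emph{Step 2: if $\partial^*E\subset B_R$, then $E$ has finitely many components.} Let $G$ be a piece. The measure $P(E;\cdot)$ is at most $P(G;\cdot)+P(E\setminus G;\cdot)$ and has the same total mass, so the two are equal. Hence $\mathbf 1_G$ is constant on the connected set $\{|x|>R\}$. If $\mu(G)$ is small enough, this constant is $0$, and $G$ also misses $B_R$ by Lemma \ref{lem:density}. Then $G$ is null, a contradiction.

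\emph{Step 3: proof of (i).} The profile is positive on $(0,1)$. Since $r\mapsto P(B_r)$ is integrable, $\liminf_{p\to0}I(p)=0$. So $I$ is not constant, and by Lemma \ref{lem:lip} its derivative exists and is non-zero on a set of positive measure. At such a volume $p$, any multiplier $\ell$ of any extremal set satisfies $I(p+s)\le I(p)+\ell s+Cs^2$ for small $s$ of both signs. Thus $\ell=I'(p)\ne0$, and Steps 1 and 2 apply.

\emph{Step 4: proof of (ii).} Suppose that $E$ has infinitely many components. By Steps 1 and 2, $\partial^*E$ is unbounded and all multipliers vanish. There are pieces $G$ of arbitrarily small measure $s$, and by Lemma \ref{lem:density} they avoid any given ball once $s$ is small. Applying \eqref{eq:almost} to $F=E\setminus G$ gives $I(s)\le P(G)\le Cs^2$. In cases (a) and (b) this contradicts Lemma \ref{lem:profile}.

In case (c), fix $N$ of the fields given by Lemma \ref{lem:many}. For small $s$, use each of them to add the measure $s/N$ to $E\setminus G$. Minimality of $E$ gives $I(s)\le P(G)\le Cs^2/N$, with $C$ independent of $N$. For large $N$ this again contradicts Lemma \ref{lem:profile}.
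\end{proof}

We finish with the proofs of the three lemmas. The first is the usual density estimate, applied to a piece.

\begin{proof}[Proof of Lemma \ref{lem:density}]
Fix two admissible fields with disjoint supports. If $\rho_0\le1$ is small, every ball $B=B(x,\rho)$ with $\rho\le\rho_0$ has small measure and lies at positive distance from one of the supports. Put $v(\rho)=\mu(G\cap B)>0$. For almost every $\rho$ we have $P(G\cap B)+P(G\setminus B)=P(G)+2v'$. The set $F=(E\setminus G)\cup(G\setminus B)$ therefore satisfies $P(F)\le P(E)-P(G\cap B)+2v'$. Since $f\asymp f(x)$ on $B$, the Euclidean isoperimetric inequality and \eqref{eq:almost} give
\begin{equation}\label{eq:ode}
c\,f(x)^{1/n}v^{1-1/n}\le P(G\cap B)\le2v'+|\ell|v+Cv^2 .
\end{equation}
Now $v^2\le v\le C\rho f(x)^{1/n}v^{1-1/n}$. So the last two terms are absorbed if $\rho_0$ is small, independently of $x$ and $G$. Thus $(v^{1/n})'\ge cf(x)^{1/n}$, and we integrate over $(0,\rho_0)$.
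\end{proof}

For Cauchy-type tails, the order of magnitude in Lemma \ref{lem:profile} is known \cite{Bo,CGGR}. We give an argument covering all three cases.

\begin{proof}[Proof of Lemma \ref{lem:profile}]
Let $\mu(G)=s$, and define $\rho$ by $\mu(|x|>\rho)=s/2$. For small $s$ we have $\rho>1$ and $|G\cap B_1|<|B_1|/2$. If $|G\cap B_R|=|B_R|/2$ for some $R\in[1,\rho]$, the relative isoperimetric inequality gives $P(G)\ge cR^{n-1}f(R)$. Otherwise it gives $\Per(G;B_R)\ge c|G\cap B_R|/\rho$ for all $R\in[1,\rho]$. Integrate this against $-f'(R)\,dR$ on $[1,\rho]$, plus a point mass $f(\rho)$ at $\rho$. We get
\[
P(G)\ge\frac c\rho\int_{G\cap B_\rho}\min(f,f(1))\,dx\ge\frac{cs}\rho .
\]
In both cases,
\begin{equation}\label{eq:lowerI}
I(s)\ge c\min\Big(\frac s\rho,\ \min_{1\le R\le\rho}R^{n-1}f(R)\Big).
\end{equation}
If $f\asymp(1+r)^{-n-\alpha}$, then $\rho\asymp s^{-1/\alpha}$ and so $I(s)\ge cs^{1+1/\alpha}$. This settles (b) and (c).

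In case (a), put $M(\rho)=\int_{|x|>\rho}|x|^nd\mu$, which tends to $0$ with $s$. We have $s\rho\le2M(\rho)$, so $s/\rho\ge s^2/(2M(\rho))$. Since $f$ decreases, we also have $s/2\le|B_1|R^nf(\rho)+R^{-n}M(\rho)$ for every $R>0$. Optimizing in $R$ gives $f(\rho)\ge cs^2/M(\rho)$. By \eqref{eq:lowerI}, $I(s)\ge cs^2/M(\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:many}]
Complete monotonicity and the bound $(y+y^2)e^{-y}\le Ce^{-y/2}$ give
\begin{equation}\label{eq:symbol}
r|f'(r)|+r^2f''(r)\le Cf(r/2)\le Cf(r).
\end{equation}
Let $x\in\partial^*E$ with $|x|$ large, and let $0<\eta<1/2$. For all $\rho\le\eta|x|$, the ball $B(x,\rho)$ avoids the support of a fixed admissible field, has measure at most $C\eta^n/|x|$, and satisfies $f\asymp|x|^{-n-1}$. So \eqref{eq:ode} holds in this range, with $\ell=0$, for $G=E$ and also for the extremal set $E^c$. Moreover $v^2\le C\eta^{n+1}f(x)^{1/n}v^{1-1/n}$. We fix $\eta$ so small that this term is absorbed. Integrating, we find that $E$ and $E^c$ each occupy a fixed proportion of $U=B(x,\eta|x|)$. Applying \eqref{eq:almost} to $E\setminus U$ also gives
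\[
P(E;U)\le P(U)+C\mu(U)^2\le C|x|^{-2}.
\]

Choose $x_i\in\partial^*E$ tending to infinity so fast that the corresponding balls $U_i$ are disjoint. Rescale $U_i$ to $B_1$, and let $\tilde E_i$ be the image of $E\cap U_i$. These sets have bounded Euclidean perimeter in $B_1$, and $|\tilde E_i|$ and $|B_1\setminus\tilde E_i|$ are bounded below. By \eqref{eq:symbol}, the densities $f_i(y)=|x_i|^{n+1}f(x_i+\eta|x_i|y)$ are bounded in $C^2$, and they are bounded below. Along a subsequence, $\tilde E_i\to\tilde E$ in $L^1$ and $f_i\to\tilde f>0$ in $C^1$, where $\mathbf 1_{\tilde E}$ is not constant in $B_1$. Hence there is $Y\in C_c^\infty(B_1;\R^n)$ with $\int_{\tilde E}\dive(\tilde fY)\ne0$.

For large $i$, the estimate \eqref{eq:fix} holds for $\tilde E_i$, $f_i$ and $Y$ with uniform constants. Its linear term vanishes, since the field transported to $U_i$ is admissible for $E$. So a small change $\tilde s$ of rescaled measure costs at most $C\tilde s^2$ in rescaled perimeter. In the original variables, the measure changes by $s=\eta^n|x_i|^{-1}\tilde s$, and the cost is at most
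\[
C\eta^{n-1}|x_i|^{-2}\tilde s^2=C\eta^{-n-1}s^2 .
\]
This constant does not depend on $i$.
\end{proof}

\end{document}
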